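\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{cor}[de]{Corollary}
\newtheorem{remark}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zR}{z^{\mathrm{R}}}
\newcommand{\zL}{z^{\mathrm{L}}}
\newcommand{\nom}{\hat c}
\newcommand{\bd}{\bar\delta}
\newcommand{\OPT}{\mathit{OPT}}

\title{A counting proof for multi-objective minmax robust combinatorial
optimization with cardinality-constrained uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Raith, Schmidt, Sch\"obel
and Thom: for a combinatorial problem with $n$ elements and $k$ objectives, in
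which at most $\Gamma_i$ costs of objective $i$ deviate from their nominal
values, a complete set of robust efficient solutions can be extracted from
$\prod_{i=1}^k(\lceil (n-\Gamma_i)/2\rceil+1)$ deterministic problems. We count
how many of the $j$ most uncertain elements a solution uses. The worst case cost
caps these counts, whereas a subproblem drops the counts from some index on. One
termwise comparison then gives both the correctness of the algorithm and the
number of subproblems, including the better bounds for objectives with a common
element order. We also cover the enhancements of the algorithm and the bottleneck
approach of the same authors.
\end{abstract}

\section{Robust combinatorial optimization with several objectives}

\subsection{Introduction}

Decisions such as the choice of a route are often judged by several criteria
whose values are known only approximately. A common model for the uncertainty,
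due to Bertsimas and Sim \cite{BS03}, lets at most $\Gamma$ of the $n$ cost
coefficients rise above their nominal values. For one objective, they show that
the worst case cost can be minimized by solving $n+1$ deterministic problems.
This number was lowered in \cite{PL07} and \cite{ALT13}, and then to
$\lceil (n-\Gamma)/2\rceil+1$ by Lee and Kwon \cite{LK14}. Raith, Schmidt,
Sch\"obel and Thom \cite{RSST17} carry the reduction over to arbitrarily many
objectives. Their main theorem says that the resulting \emph{Deterministic
Subproblems Algorithm} (DSA) returns a complete set of robust efficient
solutions, with one factor of the Lee--Kwon size per objective in the number of
subproblems.

We know of two ways in which such reductions have been proved. The first
dualizes the inner maximization, locates the breakpoints of the dual function and
then discards superfluous ones \cite{BS03,LK14,BGK23}. Recent extensions such as
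\cite{TG26} also start from the dual. The second, used in \cite{RSST17}, takes
the resulting auxiliary functions $g^l$ as given. It verifies by separate
calculations that each of them overestimates the worst case cost, that one of
them is exact, and that its successor is exact as well.

The contribution of this paper is a proof that needs neither duality nor the
auxiliary functions. We write the worst case cost and the subproblem costs in the
same coordinates, namely the numbers of chosen elements among the $j$ most
uncertain ones, and compare them term by term. The reduction to every second
subproblem then takes no further calculation: a count that grows in unit steps
cannot pass $\Gamma$ without being equal to it. The interval lengths enter only
as non-negative weights, so objectives with a common element order need no
separate treatment either.

The algorithms and theorems are those of \cite{RSST17}, and the tools are
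classical. Formula~\eqref{eq:rob} below is the summation by parts familiar from
the greedy algorithm \cite{Edm71}, applied to a uniform matroid. That the
relevant subproblem lies where the count reaches $\Gamma$ also underlies
\cite{LK14,RSST17,BGK23}. The covers defined below are a standard device (called
coverages in \cite{Cre26}). No cited result is used in our proofs.

The rest of this section fixes the notation. In Section~\ref{sec:dsa} we prove
the main theorem and justify the enhancements of DSA.
Section~\ref{sec:bottleneck}, on which the main theorem does not depend, treats
the second approach of \cite{RSST17}.

\subsection{Multi-objective optimization}

For vectors, $y\leqq y'$ means $y_i\leqq y'_i$ for all $i$. If moreover
$y\neq y'$, then $y$ \emph{dominates} $y'$. Let $Q$ be a finite set and
$f:Q\to\R^k$.

\begin{de}
We say that $p\in Q$ \emph{dominates} $q\in Q$ if $f(p)$ dominates $f(q)$, and
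call $q$ \emph{efficient} if no $p\in Q$ does so. A set $P\subseteq Q$ is a
\emph{cover} for $f$ if for every $q\in Q$ there is a $p\in P$ with
$f(p)\leqq f(q)$. A \emph{complete set of efficient solutions} is a cover all of
whose members are efficient.
\end{de}

\begin{lemma}\label{lem:cover}
The members of a cover $P$ that are not dominated within $P$ form a complete set
of efficient solutions.
\end{lemma}

\begin{proof}
As $P$ is finite, each discarded member is dominated by a retained one, so the
retained members form a cover. If some $q\in Q$ dominated one of them, then so
would any $p\in P$ with $f(p)\leqq f(q)$, which is impossible.
\end{proof}

\subsection{Cardinality-constrained uncertainty}

An instance $(E,Q,\nom,\delta,\Gamma)$ consists of a set $E$ of $n$ elements, a
family $Q$ of feasible subsets of $E$ and, for each objective $i=1,\dots,k$,
nominal costs $\nom_{e,i}\in\R$, interval lengths $\delta_{e,i}\geqq0$ and an
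integer $0\leqq\Gamma_i\leqq n$. A scenario picks costs
$c_{e,i}\in[\nom_{e,i},\nom_{e,i}+\delta_{e,i}]$ such that, for each $i$, at most
$\Gamma_i$ of them are not nominal. With $\nom_i(q):=\sum_{e\in q}\nom_{e,i}$,
the worst case cost of $q$ in objective $i$ is therefore
\begin{equation}\label{eq:def}
 \zR_i(q)=\nom_i(q)+\max\Big\{\sum_{e\in S}\delta_{e,i}:
 S\subseteq q,\ |S|\leqq\Gamma_i\Big\}.
\end{equation}

\begin{de}
A solution is \emph{robust efficient} if it is efficient for
$\zR=(\zR_1,\dots,\zR_k)$. Completeness of a set of robust efficient solutions
also refers to $\zR$.
\end{de}

\section{Correctness of the algorithms for cardinality-constrained uncertainty}

\subsection{Deterministic Subproblems Algorithm (DSA)}\label{sec:dsa}

We first prove an inequality for a single objective and then apply it to each
coordinate.

\subsubsection{Counting for one objective}\label{sec:one}

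Fix an objective and omit its index. Order the elements so that
$\delta_{e_1}\geqq\dots\geqq\delta_{e_n}$, and put $\bd_j:=\delta_{e_j}$ and
$\bd_{n+1}:=0$. For $l=1,\dots,n+1$, the $l$-th subproblem of \cite{BS03} has the
deterministic objective
\[
 c^l(q):=\sum_{e\in q}\big(\nom_e+\max\{0,\delta_e-\bd_l\}\big).
\]
(The function $g^l$ of \cite{RSST17} differs from $c^l$ by a constant, so it
defines the same subproblem.) Let $E_j:=\{e_1,\dots,e_j\}$, with
$E_0=\emptyset$, and introduce the \emph{counts} and \emph{weights}
\[
 N_j(q):=|q\cap E_j|,\qquad w_j:=\bd_j-\bd_{j+1}\geqq0 .
\]

\begin{lemma}\label{lem:count}
For all $q\subseteq E$ and $l=1,\dots,n+1$,
\begin{align}
 c^l(q)&=\nom(q)+\sum_{j=1}^{l-1}w_j\,N_j(q),\label{eq:sub}\\
 \zR(q)&=\nom(q)+\sum_{j=1}^{n}w_j\min\{N_j(q),\Gamma\}.\label{eq:rob}
\end{align}
\end{lemma}

\begin{proof}
An element $e_r\in q$ contributes
$\sum_{r\leqq j<l}w_j=\max\{0,\bd_r-\bd_l\}$ to the sum in \eqref{eq:sub}, as
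required. The case $l=n+1$ shows that a set $S$ in \eqref{eq:def} has the value
$\sum_{j=1}^n w_jN_j(S)$. Here $N_j(S)\leqq\min\{N_j(q),\Gamma\}$, with equality
for all $j$ if $S$ consists of the first $\min\{|q|,\Gamma\}$ elements of $q$.
\end{proof}

Call $L\subseteq\{1,\dots,n+1\}$ \emph{admissible} if it contains $n+1$ and meets
$\{m,m+1\}$ for each $m=\Gamma,\dots,n$. The full index set is admissible, and so
is the set of Lee and Kwon,
\begin{equation}\label{eq:L}
 \big(\{\Gamma+1,\Gamma+3,\Gamma+5,\dots\}\cap\{1,\dots,n\}\big)\cup\{n+1\},
\end{equation}
which has $\lceil(n-\Gamma)/2\rceil+1$ members.

\begin{lemma}\label{lem:key}
Let $L$ be admissible and $q\in Q$. There is an $l\in L$, depending only on $q$,
$L$, $\Gamma$ and the element order, such that
\[
 \zR(p)-\zR(q)\leqq c^l(p)-c^l(q)\qquad\text{for all }p\in Q.
\]
\end{lemma}

\begin{proof}
The counts $N_j(q)$ start at $N_0(q)=0$ and grow in steps of $0$ or $1$. If they
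stay below $\Gamma$, take $l=n+1$. Otherwise $N_m(q)=\Gamma$ for some
$m\geqq\Gamma$, and we take $l\in L\cap\{m,m+1\}$. In either case
$\min\{N_j(q),\Gamma\}$ equals $N_j(q)$ for $j<l$ and $\Gamma$ for
$l\leqq j\leqq n$. Hence
\[
 \min\{N_j(p),\Gamma\}-\min\{N_j(q),\Gamma\}\leqq
 \begin{cases}
  N_j(p)-N_j(q)&\text{for }j<l,\\
  0&\text{for }j\geqq l.
 \end{cases}
\]
Multiply by $w_j$, sum over $j$ and use Lemma~\ref{lem:count}.
\end{proof}

\subsubsection{Extension to several objectives}

Partition the objectives into \emph{blocks} such that all objectives in a block
$B$ have the same bound $\Gamma_B$ and their interval lengths are sorted by one
common order of $E$. Singleton blocks are always possible and give the general
case. A single block is the case of \emph{objective independent element order}
in \cite{RSST17}, and one block together with singletons is its \emph{partial}
version. Algorithm~\ref{alg:dsa} thus comprises all three forms of DSA. We attach
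the index $i$ to the objects of Section~\ref{sec:one} that belong to
objective~$i$.

\begin{algorithm}[ht]
\caption{DSA (from \cite{RSST17}, written with blocks)}\label{alg:dsa}
\begin{algorithmic}[1]
\Require an instance $(E,Q,\nom,\delta,\Gamma)$ and a partition into blocks
\Ensure a complete set of robust efficient solutions
\State For each block $B$, fix a common order and an index set $L_B$ admissible
for $\Gamma_B$.
\State Let $L$ consist of all $l=(l_1,\dots,l_k)$ that are constant on each block
$B$, with value in $L_B$.
\State For each $l\in L$, find a complete set of efficient solutions $\OPT^l$ for
$c^l:=(c_1^{l_1},\dots,c_k^{l_k})$.
\State Return the members of $P:=\bigcup_{l\in L}\OPT^l$ that are not dominated
within $P$ w.r.t.\ $\zR$.
\end{algorithmic}
\end{algorithm}

The main theorem, together with Corollary~\ref{cor:enh} below, contains
Theorems~16 and~20, Corollaries~19 and~23 and Lemma~25 of \cite{RSST17}.

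\begin{theo}\label{thm:main}
Algorithm~\ref{alg:dsa} returns a complete set of robust efficient solutions.
With the index sets \eqref{eq:L}, the number of deterministic subproblems is
\[
 \prod_{B}\left(\left\lceil\frac{n-\Gamma_B}{2}\right\rceil+1\right).
\]
In particular, $\prod_{i=1}^k(\lceil(n-\Gamma_i)/2\rceil+1)$ subproblems suffice
for every instance.
\end{theo}

\begin{proof}
Let $q\in Q$. Lemma~\ref{lem:key} gives an index $l_i$ for each objective, the
same throughout a block, and hence a vector $l\in L$. Choose $p\in\OPT^l$ with
$c^l(p)\leqq c^l(q)$. Then
\[
 \zR(p)-\zR(q)\leqq c^l(p)-c^l(q)\leqq0 .
\]
So $P$ is a cover for $\zR$, and Lemma~\ref{lem:cover} applies. The number of
subproblems is $\prod_B|L_B|$.
\end{proof}

\subsubsection{Skipping further subproblems}

Two more rules are used in \cite{RSST17} to save work on particular instances.
The second is called \emph{solution checking}, and our argument for it is theirs,
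read off from \eqref{eq:sub}.

\begin{cor}\label{cor:enh}
Algorithm~\ref{alg:dsa} remains correct under the following changes.
\begin{enumerate}
\item Call two indices $j,j'$ \emph{tied} in $B$ if $\bd^i_j=\bd^i_{j'}$ for all
$i\in B$. It suffices that $L_B$ becomes admissible when all indices tied to its
members are added.
\item Let $\OPT^{\tilde l}$ be known for some $\tilde l\leqq l$. If its members
avoid $E^i_{l_i-1}$ for every $i$ with $\tilde l_i<l_i$, one may set
$\OPT^l:=\OPT^{\tilde l}$.
\end{enumerate}
\end{cor}

\begin{proof}
Tied indices define the same subproblems, which proves the first claim. For the
second, \eqref{eq:sub} gives $c^{\tilde l}\leqq c^l$ on $Q$, with equality on
$\OPT^{\tilde l}$. Thus $\OPT^{\tilde l}$ is a cover for $c^l$ in which no member
dominates another, and Lemma~\ref{lem:cover} applies.
\end{proof}

\begin{remark}\normalfont
The implementations in \cite{RSST17} are instances of these rules. Their
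Algorithm~2 retains $\Gamma+1$, and after each retained index it skips the
indices tied to it and at most one more, which is never $n+1$. This is allowed by
the first rule. Every step except possibly the last advances by at least two, so
the number in Theorem~\ref{thm:main} is not exceeded.

Their Algorithm~8 (Algorithm~5 for a single block) traverses $L$
lexicographically, with one position per block. At each $l$ after the first, let
$h$ be the last position whose entry is not minimal. The algorithm takes for
$\tilde l$ the latest earlier vector with minimal entries after position $h$.
This is $l$ with its $h$-th entry lowered by one step. It reuses
$\OPT^{\tilde l}$ only if its members avoid $E^h_{l_h}$ (where
$E^h_{n+1}:=E$), which is allowed by the second rule.
\end{remark}

\subsection{Bottleneck approach}\label{sec:bottleneck}

For completeness we show that Lemma~\ref{lem:cover} also handles the second
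approach of \cite{RSST17} (Theorems~27, 30 and~33 there). The first proof below
is essentially theirs, and the second is the usual dominance argument for
labeling algorithms.

\subsubsection{The deterministic problem with sum and bottleneck functions}

Let $b_{i,r}(q)$ be the $r$-th largest of the values $\delta_{e,i}$, $e\in q$,
counted with multiplicity, and let $b_{i,r}(q):=0$ if $|q|<r$. The vector
$\zL(q)$ lists $\nom_i(q),b_{i,1}(q),\dots,b_{i,\Gamma_i}(q)$ for all $i$.

\begin{theo}\label{thm:bottleneck}
Robust efficient solutions are efficient for $\zL$. Every complete set of
efficient solutions for $\zL$ contains a complete set of robust efficient
solutions.
\end{theo}

\begin{proof}
By \eqref{eq:def}, $\zR_i$ is the sum of the entries of $\zL$ that belong to
objective $i$. Hence dominance for $\zL$ implies dominance for $\zR$, and a cover
for $\zL$ is a cover for $\zR$. Apply Lemma~\ref{lem:cover}.
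\end{proof}

\subsubsection{Label setting algorithm (LSA) for the shortest path problem}

Let $Q$ be the set of simple paths from $s$ to $t$ in a directed graph with edge
set $E$, and let $\nom\geqq0$. Appending an edge $e$ turns the vector $y=\zL(q)$
into a vector $y\oplus e$: the nominal entries grow by $\nom_{e,i}$, and
$b_{i,r}$ becomes $\max\{b_{i,r},\min\{b_{i,r-1},\delta_{e,i}\}\}$, where
$b_{i,0}:=\infty$. These formulas show that
\begin{equation}\label{eq:mono}
 y\leqq y\oplus e,\qquad\text{and}\qquad
 y\leqq y'\ \Rightarrow\ y\oplus e\leqq y'\oplus e .
\end{equation}

LSA, an adaptation of the algorithm of Martins \cite{Mar84}, starts with the
temporary label $0$ at $s$. While temporary labels exist, it makes one with the
smallest sum of entries permanent, say $y$ at node $u$, and offers $y\oplus e$ at
$v$ for each edge $e=(u,v)$. An offer is rejected if a label at $v$ equals or
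dominates it. Otherwise it becomes a temporary label with predecessor $y$, and
the temporary labels at $v$ that it dominates are deleted.

\begin{theo}
LSA terminates, and the final labels at $t$ represent a complete set of efficient
solutions for $\zL$.
\end{theo}

\begin{proof}
An offer that closes a cycle is rejected, since by \eqref{eq:mono} its permanent
ancestor at the same node equals or dominates it. So the accepted labels
represent distinct simple paths, and LSA terminates.

A vector is rejected or deleted only in favor of one that is at least as good.
Thus for every offer $y'$ at $v$ there is a final label $y\leqq y'$ at $v$. All
final labels have been extended along all outgoing edges. By \eqref{eq:mono} and
induction on the number of edges, every simple path $q$ from $s$ to $v$ therefore
has a final label $y\leqq\zL(q)$ at $v$. In particular, the labels at $t$
represent a cover.

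Suppose that a final label $y$ at $t$ dominates another one, $y'$. By
\eqref{eq:mono}, labels become permanent in non-decreasing order of their sums,
so $y$ became permanent before $y'$. Then $y'$ was either offered after $y$ and
rejected, or it was temporary when $y$ was accepted and was deleted. Both are
impossible, and Lemma~\ref{lem:cover} finishes the proof.
\end{proof}

Filtering these paths with respect to $\zR$ gives a complete set of robust
efficient paths, as in the proof of Theorem~\ref{thm:bottleneck}.

\section{Conclusion}

We have derived the correctness of DSA and its bounds on the number of
subproblems from one comparison: capping the counts $N_j$ at $\Gamma$ gives the
worst case cost, and dropping them from index $l$ on gives the $l$-th subproblem.
The argument allows any feasible family, nominal costs of any sign, equal
interval lengths and all bounds $0\leqq\Gamma_i\leqq n$. It does use that the
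worst case is taken separately in each objective. It therefore does not address
set-based robust efficiency when the same elements must deviate in all
objectives, a variant proposed in \cite{RSST17}.

\end{document}
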